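\documentclass[a4paper,11pt]{amsart}

\usepackage{times}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pf}{\mathrm{pf}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nb}[1]{\|#1\|_{\mathrm{B}}}
\renewcommand{\O}{\mathrm{O}}
\renewcommand{\phi}{\varphi}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{definition}{Definition}

\title[The attainable accuracy of division-free algorithms]{The attainable accuracy of division-free algorithms for the determinant and the Pfaffian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how accurately the determinant and the Pfaffian of a real $n\times n$-matrix can be computed without divisions, in the standard model of rounded arithmetic with unit roundoff $u$.
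We fix $n$ and admit all algorithms which do not depend on $u$ and stop after a bounded number of steps, with arbitrary pivoting.
The best possible normwise backward error is then of the order $u^{1/\lceil n/2\rceil}$ for the determinant ($n\ge3$) and $u^{1/\lceil n/4\rceil}$ for the Pfaffian ($n\ge6$).
In particular, none of these algorithms is backward stable.
We also find the optimal relative error in terms of the singular values.
Exact division-free algorithms without branching are shown to amplify rounding errors by a factor exponential in $n$ on some matrices of bounded condition number.
\end{abstract}

\maketitle

\section{Introduction}

The determinant of an $n\times n$-matrix is a polynomial in its entries, yet the usual way to compute it, Gauss elimination, divides by them.
There are many algorithms which avoid such divisions, among them the Faddeev-LeVerrier algorithm, its acceleration by Preparata and Sarwate \cite{PS}, and the algorithm of Berkowitz \cite{Berkowitz}.
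B\"ar \cite{Baer} has carried the Faddeev-LeVerrier algorithm over to the Pfaffian, see also \cite{Prz}.
As far as the number of operations is concerned, nothing is lost.
After work of Strassen \cite{Strassen} and of Kaltofen and Villard \cite{KV}, it has recently been shown by Villard \cite{Villard} that $\O(n^\beta)$ ring operations suffice for the determinant whenever $\beta>2$ is a feasible exponent for matrix multiplication.

For real matrices one may hope for a second benefit.
An algorithm without divisions never meets a small pivot, and the avoidance of numerical instabilities is named in \cite{Baer} as an advantage of being division free.
Experience points in the other direction.
Severe cancellation in LeVerrier's method was noted by Wilkinson \cite[\S7.19]{Wilkinson}, see also \cite{Demmel,RI}.
In Johansson's experiments \cite{Johansson} with ball arithmetic, the algorithms of Faddeev-LeVerrier, Preparata-Sarwate, and Berkowitz all lose a number of digits proportional to $n$, at almost the same rate.
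Such observations concern individual algorithms.
They leave open whether a better designed division-free algorithm, perhaps a much longer one or one with pivoting, could be as stable as Gauss elimination.

We show that this is impossible in the standard model of rounded arithmetic, and we determine exactly how much accuracy must be given up.
In this model the result of each operation is multiplied by a factor $1+\delta$ of which one only knows $|\delta|\le u$.
A division-free algorithm may use additions, subtractions, multiplications, real constants, and comparisons.
For each $n$ it must stop after a bounded number of steps, and it must not depend on $u$.
The definitions are given in Section~\ref{sec:model}.

We treat two cases simultaneously and call them the \emph{matrix cases}.
Either $f=\det$, the matrix $A$ is an arbitrary real $n\times n$-matrix, and $d=n$.
Or $f=\pf$, the matrix $A$ is real and skew-symmetric, and $d=n/2$.
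We always assume $d\ge3$ and put
$$
h=\lceil d/2\rceil .
$$
Let $\sigma_1(A)\ge\dots\ge\sigma_d(A)$ be the singular values of $A$.
In the skew-symmetric case they come in equal pairs and we list each pair once.
Thus $|f(A)|=\sigma_1(A)\cdots\sigma_d(A)$, and $\kappa(A)=\sigma_1(A)/\sigma_d(A)$ is the condition number.

A backward stable algorithm computes $f(A)$ with relative error $\O(u\kappa(A))$.
Without divisions, the role of the condition number is taken over by
\begin{equation}
K(\sigma)=\frac{\sigma_1}{\sigma_d}\cdot\prod_{1\le i<d/2}\frac{\sigma_i}{\sigma_{d-i}},
\label{eq:K}
\end{equation}
which can be as large as $\kappa^h$.
After some preparation in Section~\ref{sec:test}, we prove in Section~\ref{sec:lower} that for every division-free algorithm there is a $c>0$ with the following property.
For all $u$ and $\sigma$ the algorithm can commit a relative error of at least
$$
c\cdot\min\{1,\,uK(\sigma)\}
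$$
on a matrix whose singular values agree with $\sigma$ up to a factor $2$.
In fact, this happens with high probability for suitable random matrices of this kind and random rounding errors.

In Section~\ref{sec:upper} we show that a version of the Laplace expansion has relative error $\O(uK)$ as long as $uK\le1$, so that the bound is sharp for fixed $n$.
We deduce that the best backward error which a division-free algorithm can guarantee is of the exact order $u^{1/h}$.
To match the guarantee of a backward stable method one therefore needs, asymptotically, $h$ times as many digits.

The constant $c$ above depends on the algorithm.
In Section~\ref{sec:growth} we remove this dependence for algorithms without comparisons which are correct in exact arithmetic.
There is an absolute constant $C$ such that, for every $\kappa\ge4$, each of them amplifies rounding errors by a factor of at least $(\kappa/C)^h$ on some matrix with condition number at most $\kappa$.
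If, in addition, the algorithm is homogeneous and of polynomial length, then for large $d$ it loses at least $0.45\,d$ bits on Gaussian matrices, to first order and in the mean square.
This is in line with the observations in \cite{Johansson}.

In Section~\ref{sec:comparison} we compare the optimum with the algorithm of \cite{Baer}, whose worst relative error is of the order $u\kappa^{d-1}$, and we discuss the limits of our results.
Section~\ref{sec:application} contains an application to the Euler form of a Riemannian manifold.

The closest earlier work seems to be that of Demmel, Dumitriu, and Holtz \cite{DDH}, see also \cite{DDHK}.
They prove impossibility theorems for division-free algorithms in the same model of rounding.
Their requirement is a small relative error regardless of the conditioning.
It already fails for $x_1+x_2+x_3$, which is trivial to evaluate in a backward stable way, and so their theorems do not decide our question.
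Miller \cite{Miller} showed that a strong form of stability forces matrix multiplication to use $n^3$ multiplications.
In our problem no number of operations is enough.

Two classical ideas enter our proof.
One is the description of rounding errors by derivatives with respect to intermediate results \cite{Linnainmaa}, compare \cite{BS}.
The other is to cut a computation where the degree passes $d/2$, which goes back to the depth reduction of arithmetic circuits in \cite{Hyafil,VSBR}.

\section{Division-free algorithms and rounding errors}
\label{sec:model}

Let $V=\R^M$ be the space of inputs and let $\R[V]$ be the ring of polynomials on $V$.
In the matrix cases the coordinates are the entries of $A$ or the entries above the diagonal, respectively.
We write $g^{[k]}$ for the homogeneous component of degree $k$ of a polynomial $g$.
A \emph{form} is a homogeneous polynomial.
Throughout, $0<u<1$.

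\subsection{Definition of the model}

\begin{definition}
A \emph{program} $P$ is a finite list of steps.
Each step is a polynomial of degree at most $1$ in the input, or a linear combination of earlier steps with real coefficients, or the product of two earlier steps.
The last step is the output.

In a rounded run the result of the $\nu$-th product is multiplied by $1+\delta_\nu$ where $|\delta_\nu|\le u$.
The output is then a polynomial $P(A,\delta)$ in the input $A\in V$ and in the rounding errors $\delta=(\delta_1,\dots,\delta_\ell)$.
We say that $P$ \emph{computes} $f$ if $P(\cdot,0)=f$.
\end{definition}

Here linear combinations are exact, which only makes lower bounds stronger.
The standard model \cite[Sec.~2.2]{Higham}, in which every operation is rounded, is a special case because a rounded sum is an exact sum followed by a product with the constant $1$.
Our upper bounds will be proved with every operation rounded.
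Divisions by constants, as in the Faddeev-LeVerrier algorithm, are allowed.

\begin{definition}
A \emph{division-free algorithm} is a finite set of programs together with a rule which selects the program whose output is returned.
The rule may depend on $A$, $u$, and $\delta$ in any way.
\end{definition}

An algorithm with comparisons and a bounded number of steps is of this type.
There is one program for each sequence of outcomes of the comparisons.
Note that we do not assume that the programs compute $f$.

We denote the operator norm of a matrix by $\|\cdot\|$.
The \emph{backward error} $\eta(u)\in[0,\infty]$ of an algorithm for $f$ is the infimum of all $\eta$ such that, for all $A\in V$ and all rounding errors bounded by $u$, the output equals $f(A+\Delta)$ for some $\Delta\in V$ with $\|\Delta\|\le\eta\|A\|$.
The algorithm is \emph{backward stable} if $\eta(u)=\O(u)$ as $u\to0$, where the constant may depend on $n$.

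\subsection{The sensitivities}

We call
$$
\psi_\nu=\frac{\partial P}{\partial\delta_\nu}(\cdot,0)\in\R[V]
$$
the \emph{sensitivity} of the $\nu$-th product.
Let $p_\nu,q_\nu\in\R[V]$ be the exact values of the two factors of this product.
Let $r_\nu\in\R[V]$ be the derivative at $t=0$ of the output of the run in which $t$ is added to the $\nu$-th product and no other error occurs.
By the chain rule,
\begin{equation}
\psi_\nu=p_\nu\, q_\nu\, r_\nu .
\label{eq:psi}
\end{equation}

\begin{ex}
If a $3\times3$-determinant is expanded along the first row, then the product $a_{22}\cdot a_{33}$ has the sensitivity $a_{22}a_{33}a_{11}$.
Let all entries of $A$ be equal to $1$.
A single rounding error can then change the output from $0$ to $u$.
Since $A$ has rank one, $\det(A+\Delta)=\O(\|\Delta\|^2)$ for small $\Delta$.
Hence the backward error is at least of the order $\sqrt u$.
\end{ex}

We want to find a product of this kind in every program.
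The difficulty is that intermediate results may have arbitrary degrees and may be used many times, so that the effects of an error can cancel.
The following identity takes care of this.

\begin{lemma}\label{lem:Leibniz}
Let $P$ compute $g$ and let $L\colon\R[V]\to\R[V]$ be an $\R$-linear map which vanishes on all polynomials of degree at most $1$.
Then
$$
Lg=\sum_\nu r_\nu\cdot\big(L(p_\nu q_\nu)-p_\nu\, Lq_\nu-q_\nu\, Lp_\nu\big).
$$
\end{lemma}

\begin{proof}
Denote the expression in parentheses by $b_\nu$.
Run the program over the ring $\R[V][\eps]/(\eps^2)$ and add $\eps b_\nu$ to the $\nu$-th product, for all $\nu$.
By the chain rule the output is $g+\eps\sum_\nu r_\nu b_\nu$.

On the other hand, each step with exact value $v$ now takes the value $v+\eps Lv$.
This is true for steps of the first kind because $Lv=0$ for them.
It is preserved by linear combinations, and it is preserved by products because
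$$
(p_\nu+\eps Lp_\nu)(q_\nu+\eps Lq_\nu)+\eps b_\nu=p_\nu q_\nu+\eps L(p_\nu q_\nu).
$$
Thus the output is $g+\eps Lg$.
\end{proof}

We call a triple $(i,j,k)$ of integers \emph{balanced} if $i+j+k=d$ and $1\le i,j,k\le d/2$.

\begin{prop}\label{prop:cut}
Let $P$ compute $g$ and let $d\ge3$.
Then
\begin{equation}
g^{[d]}=\sum_\nu\ \sum_{(i,j,k)\ \mathrm{balanced}} w_{ijk}\cdot p_\nu^{[i]}\,q_\nu^{[j]}\,r_\nu^{[k]}
\label{eq:cut}
\end{equation}
with weights $w_{ijk}\in\{\frac12,1\}$.
\end{prop}

\begin{proof}
Put $s(k)=0$ for $k<d/2$, $s(k)=\frac12$ for $k=d/2$, and $s(k)=1$ for $k>d/2$.
Since $d\ge3$, Lemma~\ref{lem:Leibniz} applies to $Lv=\sum_k s(k)v^{[k]}$.
We take the component of degree $d$ on both sides.
This gives \eqref{eq:cut} with the sum over all triples of nonnegative integers with $i+j+k=d$ and with
$$
w_{ijk}=s(i+j)-s(i)-s(j)=1-s(i)-s(j)-s(k).
$$
If one entry of the triple exceeds $d/2$, then the other two are less than $d/2$ and $w_{ijk}=0$.
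If no entry exceeds $d/2$ and one entry vanishes, then the other two equal $d/2$ and again $w_{ijk}=0$.
In a balanced triple at most one entry equals $d/2$, hence $w_{ijk}\in\{\frac12,1\}$.
\end{proof}

This is a symmetric variant of the decomposition in \cite{VSBR}.
It matters for us that \eqref{eq:cut} refers to the products of the given program and not to those of a homogenized one, which would have different rounding errors.

\section{Test inputs}
\label{sec:test}

\subsection{Products of singular values}

Let $N\ge d$.
From now on $\sigma$ denotes a sequence $\sigma_1\ge\dots\ge\sigma_N>0$.
We write $\pi_k=\sigma_1\cdots\sigma_k$ and $\pi_0=1$.
Then \eqref{eq:K} takes the form
$$
K(\sigma)\cdot\pi_d=\pi_1\,\pi_{h-1}\,\pi_{d-h}.
$$
We have $1\le K(\sigma)\le(\sigma_1/\sigma_d)^h$.
The upper bound is attained for
\begin{equation}
\sigma=(\underbrace{1,\dots,1}_{d-h},\underbrace{t,\dots,t}_{h}),\quad 0<t\le1,\quad\mbox{ where }K(\sigma)=t^{-h}.
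\label{eq:twolevel}
\end{equation}

\begin{lemma}\label{lem:pi}
\textup{(a)} If $(i,j,k)$ is balanced then $\pi_i\pi_j\pi_k\ge K(\sigma)\pi_d$.

\textup{(b)} If $2\le j\le k\le d$ then $\pi_1\pi_{j-1}\pi_{k-j}\le K(\sigma)\pi_k$.
\end{lemma}

\begin{proof}
For $1\le i\le j<d$ we have $\pi_i\pi_j\ge\pi_{i-1}\pi_{j+1}$.
So a product does not increase if we move a unit from one index to an index which is at least as large.

For (a) we raise the largest index to $d-h$ by such moves and keep the other two positive.
This is possible since $h\ge2$.
Then we move units from the smaller of these two to the larger one until we reach $(1,h-1,d-h)$.

For (b) note that $(h-1,d-h)$ is the most even splitting of $d-1$.
Hence $\pi_{j-1}\pi_{d-j}\le\pi_{h-1}\pi_{d-h}$, which is the assertion for $k=d$.
The general case follows because $\pi_{k-j}/\pi_k\le\pi_{d-j}/\pi_d$.
\end{proof}

\subsection{The Bombieri norm}

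For a real polynomial in any number of variables we put
$$
\Big\|\sum_\alpha c_\alpha z^\alpha\Big\|_{\mathrm B}^2=\sum_\alpha\alpha!\,c_\alpha^2
$$
and we denote the corresponding scalar product by $\langle\cdot,\cdot\rangle$.
Discarding monomials does not increase this norm.

\begin{lemma}\label{lem:compact}
Let $Z$ be a random vector which has a density, let $D\ge0$ and $\eps>0$.
There is a $c>0$ such that all polynomials $F,G,H$ of degree at most $D$ in the coordinates of $Z$ satisfy
$$
\nb{FGH}\ge c\,\nb F\nb G\nb H
\quad\mbox{ and }\quad
\PP\big(|F(Z)|<c\nb F\big)\le\eps .
$$
\end{lemma}

\begin{proof}
The first inequality follows from the compactness of the unit sphere, since a product of nonzero polynomials is nonzero.
If the second one failed for every $c$, there would be polynomials $F_j$ of norm $1$ with $\PP(|F_j(Z)|<1/j)>\eps$.
Passing to a subsequence, we may assume $F_j\to F\ne0$.
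With probability at least $\eps$, infinitely many of these events occur, and then $F(Z)=0$.
But the zero set of $F$ has Lebesgue measure zero.
\end{proof}

\subsection{Definition of the test inputs}
\label{subsec:test}

Let $E=(E_1,\dots,E_M)\colon\R^b\to V$ be a homogeneous polynomial map of positive degree whose image spans $V$.
For $X=(\xi_1,\dots,\xi_N)\in(\R^b)^N$ we put
$$
A_\sigma(X)=\sum_{i=1}^N\sigma_i\,E(\xi_i).
$$
The polynomials $E_\mu$ are linearly independent.
We fix $\lambda>0$ such that the Gram matrix $(\langle E_\mu,E_{\mu'}\rangle)$ has no eigenvalue below $\lambda^2$.

\begin{ex}\label{ex:matrix}
In the matrix cases we take $N=d$ and, for $x,y\in\R^n$,
$$
E(x,y)=xy^\top\ \mbox{ if }f=\det,
\qquad
E(x,y)=xy^\top-yx^\top\ \mbox{ if }f=\pf .
$$
We may choose $\lambda=1$.
We regard $X$ as the $n\times2d$-matrix with columns $x_1,y_1,\dots,x_d,y_d$.
With $J_2=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ the matrix $A_\sigma(X)$ equals
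$$
(x_1,\dots,x_d)\,\diag(\sigma_i)\,(y_1,\dots,y_d)^\top
\quad\mbox{ or }\quad
X\,\diag(\sigma_iJ_2)\,X^\top,
$$
respectively.
Let $X_0$ be given by $x_i=y_i=e_i$ in the first case and let $X_0=I$ in the second.
If $\|X-X_0\|\le\frac14$, then the outer factors have their singular values in $[\frac34,\frac54]$ and hence
\begin{equation}
\tfrac9{16}\,\sigma_i\le\sigma_i(A_\sigma(X))\le\tfrac{25}{16}\,\sigma_i .
\label{eq:sing}
\end{equation}
\end{ex}

The next lemma says that a polynomial with a nonzero component of degree $k$ cannot be much smaller than $\pi_k$ on the test inputs.

\begin{lemma}\label{lem:polar}
For all $g\in\R[V]$ and $1\le k\le N$ we have
$$
\nb{g\circ A_\sigma}\ge\lambda^k\sqrt{k!}\;\pi_k\,\nb{g^{[k]}} .
$$
\end{lemma}

\begin{proof}
Write $g(A_\sigma(X))=\sum_\alpha\sigma^\alpha g_\alpha(X)$.
The polynomial $g_\alpha$ is homogeneous of degree $\alpha_i\deg(E)$ in $\xi_i$, so different $g_\alpha$ have no monomial in common.
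Therefore $\nb{g\circ A_\sigma}\ge\pi_k\nb G$ where
$$
G=\sum_{\mu_1,\dots,\mu_k}\partial_{\mu_1}\cdots\partial_{\mu_k}g(0)\cdot E_{\mu_1}(\xi_1)\cdots E_{\mu_k}(\xi_k)
$$
is the coefficient of $\sigma_1\cdots\sigma_k$.
The Gram matrix of the products $E_{\mu_1}(\xi_1)\cdots E_{\mu_k}(\xi_k)$ is the $k$-th tensor power of that of the $E_\mu$.
If $c_\gamma$ denotes the coefficients of $g$, we get
$$
\nb G^2\ge\lambda^{2k}\sum_{\mu_1,\dots,\mu_k}\big(\partial_{\mu_1}\cdots\partial_{\mu_k}g(0)\big)^2
=\lambda^{2k}\sum_{|\gamma|=k}\frac{k!}{\gamma!}(\gamma!\,c_\gamma)^2
=\lambda^{2k}\,k!\,\nb{g^{[k]}}^2 .
$$
This proves the lemma.
\end{proof}

\section{The lower bound}
\label{sec:lower}

We first prove the lower bound for an arbitrary form and then specialize it.

\begin{thm}\label{thm:lower}
Let $f\ne0$ be a form of degree $d\ge3$ on $V$, let $A_\sigma$ be as in Section~\ref{subsec:test}, and let $\mathcal P$ be a finite set of programs.
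Let $X$ be random with a density and let $\theta_1,\theta_2,\dots$ be uniformly distributed in $[-1,1]$, all of them independent.

For each $\eps>0$ there is a $c>0$ such that the following holds for all $\sigma$ and all $u$.
With probability at least $1-\eps$, every $P\in\mathcal P$ satisfies
$$
\big|P(A_\sigma(X),u\theta)-f(A_\sigma(X))\big|\ge c\cdot\pi_d\cdot\min\{1,\,uK(\sigma)\}.
$$
\end{thm}

\begin{proof}
Replacing $\eps$ by $\eps/|\mathcal P|$, we only need to treat a single program $P$.
Put $g=P(\cdot,0)$ and
$$
F(X,\theta)=P(A_\sigma(X),u\theta)-f(A_\sigma(X)).
$$
This is a polynomial in $(X,\theta)$ whose degree is bounded independently of $\sigma$ and $u$.
By Lemma~\ref{lem:compact} it suffices to show $\nb F\ge c\,\pi_d\min\{1,uK(\sigma)\}$.
The constants $c_1,c_2,c_3>0$ below do not depend on $\sigma$ and $u$.

Suppose first that $g^{[d]}\ne f$.
The terms of $F$ which do not contain $\theta$ add up to $(g-f)\circ A_\sigma$.
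Lemma~\ref{lem:polar} with $k=d$ yields $\nb F\ge c_1\pi_d$.

Now suppose that $g^{[d]}=f$.
Since $f\ne0$, Proposition~\ref{prop:cut} provides an index $\nu$ and a balanced triple $(i,j,k)$ such that $p_\nu^{[i]}$, $q_\nu^{[j]}$, and $r_\nu^{[k]}$ are all nonzero.
The terms of $F$ whose $\theta$-part is exactly $\theta_\nu$ add up to $u\theta_\nu\cdot(\psi_\nu\circ A_\sigma)$.
Using \eqref{eq:psi} and Lemmas~\ref{lem:compact}, \ref{lem:polar}, and \ref{lem:pi}\,(a), in this order, we find
\begin{align*}
\nb F
&\ge u\,\nb{\psi_\nu\circ A_\sigma}\\
&\ge c_2\,u\,\nb{p_\nu\circ A_\sigma}\,\nb{q_\nu\circ A_\sigma}\,\nb{r_\nu\circ A_\sigma}\\
&\ge c_3\,u\,\pi_i\pi_j\pi_k\\
&\ge c_3\,u\,K(\sigma)\,\pi_d .
\qedhere
\end{align*}
\end{proof}

All programs fail for the same input and the same rounding errors.
This is why no pivoting strategy can help.

\begin{cor}\label{cor:lower}
Consider one of the matrix cases with $d\ge3$.
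For every division-free algorithm there is a $c>0$ with the following property.
For all $u$ and all $\sigma$ there are a matrix $A$ with $\frac12\sigma_i\le\sigma_i(A)\le2\sigma_i$ for all $i$ and rounding errors bounded by $u$ such that the output $\hat f$ satisfies
$$
\frac{|\hat f-f(A)|}{|f(A)|}\ge c\cdot\min\{1,\,uK(\sigma)\}.
$$
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:lower} to Example~\ref{ex:matrix} with $\eps=\frac12$ and with $X$ uniformly distributed in the set $\|X-X_0\|\le\frac14$.
By \eqref{eq:sing} the singular values of $A=A_\sigma(X)$ are as required, and $|f(A)|\le2^d\pi_d$.
\end{proof}

\begin{ex}
Let $V$ be the space of symmetric $n\times n$-matrices, $E(x)=xx^\top$, and $N=n$.
Let $f$ be the coefficient of $t^{n-d}$ in the characteristic polynomial, where $3\le d\le n$.
For $\|X-I\|\le\frac14$ the matrix $A_\sigma(X)=X\diag(\sigma_i)X^\top$ is positive definite and $|f(A_\sigma(X))|\le\binom nd2^d\pi_d$.
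So the bound of Corollary~\ref{cor:lower} also holds for these coefficients, and in particular for the determinant, if only positive definite matrices are admitted.
\end{ex}

\section{The Laplace expansion}
\label{sec:upper}

In this section we consider the matrix cases and show that Corollary~\ref{cor:lower} is sharp.
The letter $C$ denotes constants which depend only on $d$.

\subsection{Description of the algorithm}

Let $A$ be skew-symmetric of size $n=2d$ and let $\omega=\sum_{i<j}a_{ij}\,e_i\wedge e_j\in\Lambda^2\R^n$.
It is classical that
$$
\omega^d=d!\cdot\pf(A)\cdot e_1\wedge\dots\wedge e_n .
$$
We compute
\begin{equation}
w_1=\omega,\qquad w_k=\omega\wedge w_{k-1}\quad\mbox{ for }k=2,\dots,d,
\label{eq:Laplace}
\end{equation}
and multiply the coefficient of $w_d$ by the constant $1/d!$.
Each coefficient of $w_k$ is evaluated in the obvious way as a signed sum of $\binom{2k}2$ products.
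This is the Laplace expansion of the Pfaffian \cite[Prop.~1]{Baer}, averaged over all rows.

For the determinant we apply the same procedure to the matrix $\left(\begin{smallmatrix}0&A\\-A^\top&0\end{smallmatrix}\right)$.
Its Pfaffian is $(-1)^{d(d-1)/2}\det(A)$ and, with our convention, it has the same singular values as $A$.

\subsection{The relative error}

\begin{thm}\label{thm:upper}
Let $\sigma_i(A)\le\sigma_i$ for $i=1,\dots,d$ and let $uK(\sigma)\le1$.
If every operation is rounded, then the output $\hat f$ of the Laplace expansion \eqref{eq:Laplace} satisfies
$$
|\hat f-f(A)|\le C\,u\,K(\sigma)\,\pi_d .
$$
In particular, if $\sigma_i(A)=\sigma_i$ for all $i$, then the relative error is at most $CuK(\sigma)$.
\end{thm}

\begin{proof}
It suffices to treat the Pfaffian.
Let $|\cdot|$ be the Euclidean norm on the exterior algebra.
In a suitable orthonormal basis we have $\omega=\sum_i\sigma_i(A)\,e'_{2i-1}\wedge e'_{2i}$.
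Hence $|\omega^k|\le C\pi_k$ for $0\le k\le d$.

The computed forms satisfy $\hat w_1=\omega$ and
$$
\hat w_k=\omega\wedge\hat w_{k-1}+z_k\quad\mbox{ with }\quad|z_k|\le Cu\,\pi_1\,|\hat w_{k-1}| .
$$
Therefore $\hat w_k-\omega^k=\sum_{j=2}^k\omega^{k-j}\wedge z_j$.
Assume inductively that $|\hat w_j|\le C\pi_j$ for $j<k$.
Then Lemma~\ref{lem:pi}\,(b) gives
$$
|\hat w_k-\omega^k|\le Cu\sum_{j=2}^k\pi_{k-j}\,\pi_1\,\pi_{j-1}\le Cu\,K(\sigma)\,\pi_k .
$$
Since $uK(\sigma)\le1$, this implies $|\hat w_k|\le C\pi_k$ and completes the induction.
The final multiplication by $1/d!$ adds an error of at most $Cu\pi_d$, and $K(\sigma)\ge1$.
\end{proof}

\subsection{The backward error}

\begin{thm}\label{thm:backward}
Consider one of the matrix cases with $d\ge3$.
For every division-free algorithm there is a $c>0$ such that
$$
\eta(u)\ge c\,u^{1/\lceil d/2\rceil}\quad\mbox{ for all }u\in(0,1).
$$
The Laplace expansion \eqref{eq:Laplace} satisfies $\eta(u)\le C\,u^{1/\lceil d/2\rceil}$.
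\end{thm}

\begin{proof}
Put $t=u^{1/h}$.
We apply Corollary~\ref{cor:lower} to the sequence \eqref{eq:twolevel}, for which $uK(\sigma)=1$.
This yields a matrix $A$ with $\kappa(A)\le4/t$ and a run with relative error at least $c$.
Suppose that its output is $f(A+\Delta)$ where $\|\Delta\|\le\eta\|A\|$, and put $x=\eta\,\kappa(A)$.
The quotient $f(A+\Delta)/f(A)$, or its square in the case of the Pfaffian, equals $\det(I+A^{-1}\Delta)$.
If $x<1$, then the segment from $A$ to $A+\Delta$ consists of invertible matrices.
So the quotient is positive and lies between $(1-x)^d$ and $(1+x)^d$.
It follows that $c\le(1+x)^d-1\le2^dx$.
In any case $x\ge\min\{1,2^{-d}c\}$, and the lower bound follows from $\eta\ge xt/4$.

For the upper bound we may assume $\|A\|=1$ because the rounded output is homogeneous in $A$.
Put $\sigma_i=\max\{\sigma_i(A),t\}$.
Then $uK(\sigma)\le u\sigma_d^{-h}\le1$, and Theorem~\ref{thm:upper} gives
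\begin{equation}
|\hat f-f(A)|\le Cu\,\sigma_d^{1-h}\,\pi_{d-1}\le Ct\,\pi_{d-1}.
\label{eq:back}
\end{equation}
We take the singular value decomposition of $A$, or its orthogonal normal form in the skew-symmetric case.
In it we replace $\sigma_i(A)$ by $\sigma_i$ for $i<d$, and we replace $\sigma_d(A)$ by the real number $s$ for which the new matrix $A'$ satisfies $f(A')=\hat f$.
By \eqref{eq:back} we have $|s-s_0|\le Ct$ where $s_0=|f(A)|/\pi_{d-1}$.
If $\sigma_d(A)\ge t$ then $s_0=\sigma_d(A)$.
Otherwise $s_0$ and $\sigma_d(A)$ both lie in $[0,t]$.
Hence $\|A'-A\|\le(C+1)t$.
\end{proof}

For $d=2$ the defining formulas $a_{11}a_{22}-a_{12}a_{21}$ and $a_{12}a_{34}-a_{13}a_{24}+a_{14}a_{23}$ are backward stable since each entry occurs only once.
Thus a backward stable division-free algorithm exists for the determinant if and only if $n\le2$, and for the Pfaffian if and only if $n\le4$.

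\section{Growth with the size of the matrix}
\label{sec:growth}

So far $n$ was fixed and the constant in the lower bound depended on the algorithm.
We now prove bounds with absolute constants.
We stay in the matrix cases with $d\ge3$ and consider a single program $P$ which computes $f$.
For invertible $A$ its largest relative error is $u\rho(A)+\O(u^2)$, where
$$
\rho(A)=\frac{1}{|f(A)|}\sum_\nu|\psi_\nu(A)|
$$
is the \emph{amplification factor}.
Let $D$ be the largest degree of a sensitivity.
Proposition~\ref{prop:cut} shows that $D\ge d$.
We have $D=d$ if $P$ is \emph{homogeneous}, i.e.\ if $P(tA,\delta)=t^dP(A,\delta)$.
The algorithms of Faddeev-LeVerrier, Preparata-Sarwate, Berkowitz, and B\"ar are homogeneous.

We need two standard facts.
For forms $F$ and $G$ of degrees $i$ and $j$ we have
\begin{equation}
\nb F\nb G\le\nb{FG}\le\tbinom{i+j}{i}^{1/2}\,\nb F\nb G .
\label{eq:Bombieri}
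\end{equation}
The first inequality is Bombieri's \cite{BBEM}.
The second one follows by applying the Cauchy-Schwarz inequality to each coefficient of $FG$.
If $F$ has degree at most $k$ and $Z$ has independent standard normal coordinates, then
\begin{equation}
\nb{F^{[k]}}\le\big(\EE\,F(Z)^2\big)^{1/2}\le3^k\,\EE\,|F(Z)| .
\label{eq:Gauss}
\end{equation}
Here the first inequality is obtained by projecting onto the Hermite polynomials of degree $k$.
The second one follows from H\"older's inequality and the hypercontractive estimate $\|F\|_{L^4}\le3^{k/2}\|F\|_{L^2}$, see \cite[Ch.~5]{Janson}.

\subsection{Matrices of bounded condition number}

\begin{thm}\label{thm:uniform}
There is an absolute constant $C$ such that the following holds for all $d\ge3$ and every program which computes $f$.

\textup{(a)} For each $\sigma$ there is a matrix $A$ with $\frac12\sigma_i\le\sigma_i(A)\le2\sigma_i$ for all $i$ and $\rho(A)\ge C^{-D}K(\sigma)$.

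\textup{(b)} For each $\kappa\ge4$ there is a matrix $A$ with $\kappa(A)\le\kappa$ and $\rho(A)\ge(\kappa/C)^{\lceil d/2\rceil}$.
\end{thm}

\begin{proof}
We use the test inputs of Example~\ref{ex:matrix} and write $\Gamma=K(\sigma)\pi_d$.
By $C_1,C_2,\ldots\ge1$ we denote absolute constants.
Let $G$ run through the products $p_\nu^{[i]}q_\nu^{[j]}r_\nu^{[k]}$ in \eqref{eq:cut} and put $S(A)=\sum_G|G(A)|$.

\emph{Step 1.}
By \eqref{eq:Bombieri} and Lemmas~\ref{lem:polar} and \ref{lem:pi}\,(a),
\begin{align*}
\nb{G\circ A_\sigma}
&\ge\Gamma\,\sqrt{i!\,j!\,k!}\;\nb{p_\nu^{[i]}}\nb{q_\nu^{[j]}}\nb{r_\nu^{[k]}}\\
&\ge\Gamma\,\frac{i!\,j!\,k!}{\sqrt{d!}}\,\nb G
\ \ge\ 3^{-d}\sqrt{d!}\;\Gamma\,\nb G .
\end{align*}
Equation \eqref{eq:cut} shows that $\sum_G\nb G\ge\nb f\ge\sqrt{d!}$.
Let $X$ have independent standard normal entries.
Since $G\circ A_\sigma$ is a form of degree $2d$, we get from \eqref{eq:Gauss}
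$$
\EE\,S(A_\sigma(X))\ge27^{-d}\,d!\;\Gamma .
$$
The estimate $\PP(\|X\|>2\sqrt{2d}+t)\le\exp(-t^2/2)$ for $t\ge0$, see \cite[Thm.~II.13]{DS}, implies $\EE\,\|X\|^{2d}\le(C_1d)^d$.
Moreover, $d!\ge(d/3)^d$.
By homogeneity there is an $X_1$ with $\|X_1\|=1$ and $S(A_\sigma(X_1))\ge C_2^{-d}\,\Gamma$.

\emph{Step 2.}
Choose signs such that the form $H=\sum_G\pm\, G\circ A_\sigma$ satisfies $H(X_1)=S(A_\sigma(X_1))$.
Then $t\mapsto H(X_0+tX_1)$ is a polynomial of degree $2d$ with leading coefficient $H(X_1)$.
By Chebyshev's theorem its modulus is at least $8^{-2d}H(X_1)$ at some $t_0\in[-\frac14,\frac14]$.
Hence the matrix $B=A_\sigma(X_0+t_0X_1)$ satisfies \eqref{eq:sing} and $S(B)\ge C_3^{-d}\,\Gamma$.

\emph{Step 3.}
We pass from the homogeneous components to the sensitivities themselves.
For a polynomial $\phi$ in one variable let $|\phi|_1$ be the sum of the moduli of its coefficients.
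If $\phi_1\phi_2\phi_3$ has degree at most $D$, then
\begin{equation}
|\phi_1|_1\,|\phi_2|_1\,|\phi_3|_1\le C_4^D\cdot4\int_1^{5/4}|\phi_1\phi_2\phi_3|\,dt .
\label{eq:onevar}
\end{equation}
Indeed, $\phi=a\prod_j(t-z_j)$ satisfies $|\phi|_1\le|a|\prod_j(1+|z_j|)$.
The function
$$
z\mapsto\log(1+|z|)-4\int_1^{5/4}\log|t-z|\,dt
$$
is continuous on $\C$ and tends to $0$ at infinity, so it is bounded above by some $\log C_4$.
Summing over the roots of $\phi_1\phi_2\phi_3$ and using the concavity of the logarithm gives \eqref{eq:onevar}.

We apply this to $p_\nu(tB)$, $q_\nu(tB)$, and $r_\nu(tB)$, whose coefficients are the numbers $p_\nu^{[i]}(B)$, $q_\nu^{[j]}(B)$, and $r_\nu^{[k]}(B)$.
Summation over $\nu$ yields
$$
S(B)\le C_4^D\cdot\max_{1\le t\le5/4}\ \sum_\nu|\psi_\nu(tB)| .
$$
Let $A=tB$ for a maximizing $t$.
Since $\frac54\cdot\frac{25}{16}<2$, the singular values of $A$ are as required and $|f(A)|\le2^d\pi_d$.
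Using $D\ge d$ we obtain $\rho(A)\ge C_5^{-D}K(\sigma)$, which is (a).

\emph{Step 4.}
If $D=d$, we apply (a) to \eqref{eq:twolevel} with $t=4/\kappa$.
This gives $\kappa(A)\le\kappa$ and $\rho(A)\ge C_5^{-2h}(\kappa/4)^h$.
If $D>d$, choose $\nu$ with $\psi_\nu^{[D]}\ne0$.
The nonempty open set $\{\kappa(A)<\kappa\}$ contains a matrix $A$ with $\psi_\nu^{[D]}(A)\ne0$.
Then $\rho(tA)\to\infty$ as $t\to\infty$, while $\kappa(tA)=\kappa(A)$.
In both cases (b) holds with $C=4C_5^2$.
\end{proof}

For instance, every program which computes $f$, however long, has an amplification factor of at least $2^{d/2}$ on some matrix whose condition number is at most the absolute constant $2C$.

\subsection{Gaussian matrices}

\begin{thm}\label{thm:Gauss}
Let $d\ge3$ and let $P$ be a homogeneous program with $\ell$ products which computes $f$.
If the coordinates of $A$ are independent standard normal random variables, then
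$$
\EE\sum_\nu\psi_\nu(A)^2\ge\frac1\ell\,\binom{d}{\lceil d/3\rceil}\,\EE\,f(A)^2 .
$$
\end{thm}

\begin{proof}
Put $T_k=k!$ if $f=\det$ and $T_k=(2k-1)!!$ if $f=\pf$.
In both cases $T_d\ge\binom dkT_kT_{d-k}$.
For the Pfaffian this is the inequality $\binom{2d}{2k}\ge\binom dk^2$.
The form $f$ is a sum of $T_d$ squarefree monomials with coefficients $\pm1$, hence $\EE f(A)^2=\nb f^2=T_d$.

Consider the bilinear map $(F,F')\mapsto\langle f,FF'\rangle$ on forms of degrees $k$ and $d-k$.
Its matrix with respect to the normalized monomials has entries $0$ and $\pm1$.
A monomial of degree $k$ divides at most $T_{d-k}$ monomials of $f$, and a monomial of degree $d-k$ divides at most $T_k$ of them.
These numbers bound the absolute row and column sums, so the matrix has norm at most $(T_kT_{d-k})^{1/2}$.
Together with \eqref{eq:Bombieri} this gives
\begin{equation}
|\langle f,FF'\rangle|\le\tbinom dk^{-1/2}\,T_d^{1/2}\,\nb{FF'} .
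\label{eq:angle}
\end{equation}

Each nonzero $\psi_\nu$ is a form of degree $d$, so its factors $p_\nu,q_\nu,r_\nu$ are forms as well.
Thus \eqref{eq:cut} says that $f=\sum_\nu w_\nu\psi_\nu$ with $0\le w_\nu\le1$, where only those $\nu$ contribute for which the degrees of the three factors form a balanced triple.
The largest of these degrees, $k$ say, satisfies $\lceil d/3\rceil\le k\le d/2$.
By \eqref{eq:angle}, \eqref{eq:Gauss}, and the Cauchy-Schwarz inequality,
$$
T_d=\sum_\nu w_\nu\langle f,\psi_\nu\rangle
\le\tbinom{d}{\lceil d/3\rceil}^{-1/2}\,T_d^{1/2}\,\Big(\ell\sum_\nu\EE\,\psi_\nu(A)^2\Big)^{1/2}.
$$
Squaring gives the assertion.
\end{proof}

If the $\delta_\nu$ are independent and uniformly distributed in $[-u,u]$, then the first order error $\sum_\nu\delta_\nu\psi_\nu(A)$ has mean square $\frac13u^2\,\EE\sum_\nu\psi_\nu(A)^2$.
By Stirling's formula $\binom d{\lceil d/3\rceil}\ge2^{0.91\,d}$ for large $d$.
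So if $\ell$ is bounded by a polynomial in $d$ and $d$ is large, the root mean square of this error is at least $2^{0.45\,d}u$ times that of $f(A)$.
Some restriction on $\ell$ is necessary here.
The defining formula of $f$, with exact additions, has $\EE\sum_\nu\psi_\nu^2=(d-1)\,\EE f^2$.

\section{Comparison with other algorithms}
\label{sec:comparison}

\subsection{The Faddeev-LeVerrier algorithm for the Pfaffian}

Let $J=\diag(J_2,\dots,J_2)$.
The algorithm in \cite{Baer} starts with $N_1=-J$, computes
$$
M_k=AN_k,\qquad c_k=\tfrac1{2k}\tr(M_k),\qquad N_{k+1}=JM_k-c_kJ,
$$
and returns $c_d=\pf(A)$.

\begin{prop}
Fix $d\ge3$ and suppose that the products $AN_k$ are evaluated by the usual formula.
Then the largest amplification factor of this algorithm on matrices with $\kappa(A)\le\kappa$ is of the exact order $\kappa^{d-1}$ as $\kappa\to\infty$.
\end{prop}

\begin{proof}
The sensitivities are forms of degree $d$.
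Hence $\rho(A)$ is at most a constant times $\|A\|^d/|\pf(A)|\le\kappa(A)^{d-1}$.

For the converse let $\psi$ be the sensitivity of the product $a_{12}\cdot(N_2)_{21}$ which occurs in the entry $(1,1)$ of $M_2$.
We evaluate $\psi$ at $A=xy^\top-yx^\top$.
With $B=AJ$ and $\tau=\frac12\tr(B)=-(a_{12}+a_{34}+\cdots)$ we have $B^2=\tau B$ and $N_2=-JAJ+\tau J$.
In particular, $(N_2)_{21}=-(a_{12}+\tau)$.
A perturbation $\Delta_2=e_1e_1^\top$ of $M_2$ propagates according to
$$
\Delta_{k+1}=B\big(\Delta_k-\tfrac1{2k}\tr(\Delta_k)\,I\big).
$$
Thus $\tr(\Delta_3)=-(a_{12}+\frac\tau2)$.
For $k\ge3$ we have $B\Delta_k=\tau\Delta_k$ and hence $\tr(\Delta_{k+1})=\frac{k-1}k\,\tau\,\tr(\Delta_k)$.
The output changes by $\frac1{2d}\tr(\Delta_d)$, so that
$$
\psi(A)=\tfrac1{d(d-1)}\;a_{12}\,(a_{12}+\tau)\,(a_{12}+\tfrac\tau2)\,\tau^{d-3}.
$$
For $x=e_1+2e_3$ and $y=e_2+e_4$ we have $a_{12}=1$ and $\tau=-3$, hence $\psi(A)\ne0$.
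Now replace the $d-1$ vanishing singular values in the normal form of $A$ by $\|A\|/\kappa$.
For large $\kappa$ the value of $\psi$ stays away from $0$, while the modulus of the Pfaffian is $\|A\|^d\kappa^{1-d}$.
\end{proof}

Since $d-1<2h$, the algorithm asymptotically loses less than twice as many digits as any division-free algorithm must lose on matrices with the same bound on the condition number.
For $n=6$ the two exponents coincide.

\subsection{Algorithms with one division}

For the determinant, a single division at the very end suffices to escape Theorem~\ref{thm:backward}.
One can use the classical condensation method of Chi\`o.
If $A=0$, return $0$.
Otherwise move an entry of largest modulus to the position $(1,1)$, keeping track of the sign, and use
$$
\det(A)=\det(A')/a_{11}^{n-2}\quad\mbox{ where }\quad A'=(a_{11}a_{ij}-a_{i1}a_{1j})_{i,j\ge2}.
$$
The rounding errors in $A'$ are $\O(ua_{11}^2)$.
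By induction the backward error committed on $A'$ is of the same size.
Both can be absorbed by changing the entries $a_{ij}$ with $i,j\ge2$ by $\O(u|a_{11}|)$.
We multiply all denominators and divide once.
This contributes a factor $1+\O(u)$, which can be absorbed in a row of $A$.
So the method is backward stable in our model, which disregards overflow and underflow.

\subsection{Remarks}

The lower bounds do not cover two ways of leaving the model.
An iteration whose length grows as $u\to0$ can imitate a division, for instance by Newton's method.
And for a specific rounding rule one can simulate a higher precision by error-free transformations \cite{Dekker}.
In the second case our results tell how much precision has to be simulated.

The Laplace expansion \eqref{eq:Laplace} needs exponentially many operations.
We do not know whether the optimal exponent $\lceil d/2\rceil$ can be attained by division-free algorithms of polynomial length.

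\section{An application in differential geometry}
\label{sec:application}

The algorithm in \cite{Baer} was designed for the symbolic computation of the Euler form of a Riemannian manifold.
Theorem~\ref{thm:lower} shows what happens if any division-free formula for the Euler form is evaluated numerically.

Let $n=2d$ and let $V$ be the space of algebraic curvature tensors on Euclidean $\R^n$, equipped with any norm.
Its elements $R=(R_{ijkl})$ are the possible curvature tensors at a point with respect to an oriented orthonormal frame.
The curvature matrix $\Omega$ has the entries $\Omega_{ij}=\sum_{k<l}R_{ijkl}\,e_k\wedge e_l$ in the commutative algebra of forms of even degree.
The Euler form
$$
\pf(\Omega)=f(R)\cdot e_1\wedge\dots\wedge e_n
$$
defines a homogeneous polynomial $f$ of degree $d$ on $V$.

\begin{cor}
Let $n\ge6$ be even.
For every division-free algorithm for $f(R)$ there is a $c>0$ such that $\eta(u)\ge c\,u^{1/\lceil n/4\rceil}$ for all $u\in(0,1)$.
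\end{cor}

\begin{proof}
We take $N=d$ and
$$
E(x,y)_{ijkl}=(x_iy_j-x_jy_i)(x_ky_l-x_ly_k).
$$
These are algebraic curvature tensors.
They span $V$ because a curvature tensor orthogonal to all of them has zero sectional curvature and hence vanishes.
The curvature matrix of $R=A_\sigma(X)$ is $X\diag\big(\sigma_i\,(x_i\wedge y_i)\,J_2\big)X^\top$.
Therefore $f(R)=\det(X)^2\,\pi_d$, and in particular $f\ne0$.

Let $\sigma$ be as in \eqref{eq:twolevel} with $t=u^{1/h}$.
Theorem~\ref{thm:lower} provides an $X$ with $\|X-I\|\le\frac14$ and a run on $R=A_\sigma(X)$ whose error is at least $c_1\pi_d$.
Over any commutative ring the Pfaffian is an affine function along each matrix $xy^\top-yx^\top$, because $(x\wedge y)^2=0$.
So $f(A_\sigma(X)+\Delta)$ has degree at most $1$ in each $\sigma_i$.
It is also homogeneous of degree $d$ in $(\sigma,\Delta)$.
It follows that
$$
|f(R+\Delta)-f(R)|\le C\sum_{j=1}^d\pi_{d-j}\,\|\Delta\|^j\le C\,\pi_d\sum_{j=1}^d\big(\|\Delta\|/t\big)^j .
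$$
Hence the output can equal $f(R+\Delta)$ only if $\|\Delta\|\ge c_2t$.
The constants $c_1$, $c_2$, and $C$ do not depend on $u$, and $\|R\|$ is bounded.
This proves the assertion.
\end{proof}

Up to the sign convention, $A_\sigma(I)$ is the curvature tensor of a product of $d$ round $2$-spheres with Gauss curvatures $\sigma_1,\dots,\sigma_d$.
The inputs used in the proof are linear deformations of these tensors, with about half of the spheres much larger than the others.

\end{document}
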